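\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,algorithm,algorithmic}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\z}{\mathbf{z}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\tr}{tr}
\newtheorem{definition}{Definition}
\newtheorem{property}{Property}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}

\title{Computing Near-Optimal Strata for\\ Minibatch Stochastic Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stratified sampling lowers the variance of minibatch Stochastic Gradient Descent (SGD) by splitting the data into strata and drawing a fixed number of examples from each. The problem of choosing the strata and the draws to minimize the variance goes back to Dalenius (1950). For multivariate data it is handled by heuristics such as $k$-means, which can lose a factor linear in the size of the dataset. We give a deterministic polynomial-time algorithm whose variance is within an absolute constant factor of the optimum, for every dataset, dimension, number of strata $k$ and minibatch size $b$. Neither budget is exceeded. Unless $\mathrm P=\mathrm{NP}$, the factor cannot be made arbitrarily close to one. When $b\ge 2k$, a randomized variant has the same leading-order cost as one iteration of $k$-means. We also compute a single sampler that is minimax, up to a constant, over a whole family of gradient fields.
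\end{abstract}

\section{Introduction}
Minibatch SGD replaces the gradient of a training objective by an estimate formed from $b$ examples, and its convergence rate depends on the variance of that estimate. Zhao and Zhang~\cite{zz} proposed to reduce the variance by stratified sampling: the $n$ examples are divided once into $k$ strata, and each minibatch takes a prescribed number of examples from each stratum. They derived the objective that the strata and draws should minimize, left its minimization to an alternating heuristic, and suggested $k$-means as a simpler substitute. The same design problem has been studied in survey sampling since Dalenius~\cite{dalenius}. To our knowledge, no efficient constant-factor approximation has been available for multivariate data and general $k$ and $b$.

In this paper we give one. Our main result, Theorem~\ref{thm:design}, finds a design with at most $k$ strata and $b$ draws whose variance is at most an absolute constant times the optimum. The guarantee depends on neither the data nor their dimension $d$. For $b\ge2k$, Theorem~\ref{thm:fast} obtains a constant factor in $O(ndk)$ time plus a term that depends only polylogarithmically on $n$. Because SGD uses one sampler at many iterates, Theorem~\ref{thm:minimax} extends the guarantee to the largest variance over a family of gradient fields.

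The main difficulty is that the price of placing a point in a stratum involves its squared distance multiplied by a factor that depends on the stratum. We call this factor the stiffness. The triangle inequality only lets us move points toward less stiff strata, and such moves can overload a small stratum. We use two devices. The first is a backward sweep through a primal-dual computation, in which a stratum releases some of its own points and stops accepting others before it is overloaded. The second is a rounding procedure on a forest, which removes strata along alternating subtrees and so meets the budget $k$ exactly.

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:main} presents the algorithm and its analysis. Section~\ref{sec:examples} shows that standard clustering objectives cannot replace the variance, and Section~\ref{sec:conclusion} lists what remains open.

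\section{Related Work}
\label{sec:related}
The best fractional allocation of draws to given strata is due to Neyman~\cite{neyman}. Dalenius~\cite{dalenius} asked for the best strata. For one variable, the best partition into intervals can be found by dynamic programming~\cite{buhler}. For several variables, the available methods include subgradient and genetic algorithms~\cite{mulvey,ballin}, which come without approximation guarantees. Corlay and Pag\`es~\cite{corlay} related the worst-case variance over Lipschitz functions to quantization. In machine learning, clusters have also been used to speed up variance-reduced methods~\cite{ays} and to select data~\cite{axiotis}.

The special case $b=k$ is min-sum clustering with squared Euclidean distances, which is NP-hard to approximate within a factor better than $1.056$~\cite{karthik}. For unsquared metric distances, min-sum clustering has an $O(\log n)$ approximation~\cite{behsaz}. Our theorem includes the case $b=k$, but solving that case does not solve the others: even an optimal min-sum partition can lose a factor $\Omega(k)$ when $b\ge 2k$ (Section~\ref{sec:examples}). The cluster-aware norm objectives of~\cite{herold} do not cover our problem, because our costs depend explicitly on cluster sizes.

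The closest algorithmic work is that of Banerjee, Ostrovsky and Rabani~\cite{bor}, who obtained a constant factor for min-sum clustering after discarding a small fraction of the points. Like them, we follow the primal-dual and Lagrangian scheme of Jain and Vazirani~\cite{jv}. We take from~\cite{bor} the use of one dual constraint for each set and center, and that paper also identifies the overload problem. Our two extensions use distance sampling~\cite{wei}, the rings of Chen~\cite{chen}, and matrix multiplicative weights~\cite{ak}.

\section{Near-Optimal Stratified Sampling}
\label{sec:main}
\subsection{Preliminaries}
Let $D$ be the square of a pseudometric on $[n]$, such as $D(i,j)=\|\x_i-\x_j\|^2$, and let $\delta$ be its smallest positive value. For a function $a$ on $[n]$ we write $a(Y)=\sum_{i\in Y}a(i)$.

\begin{definition}
For $Y,Z\subseteq[n]$, let $D(Y,Z)=\sum_{i\in Y,j\in Z}D(i,j)$ and $D(Y,c)=D(Y,\{c\})$. The scatter of $Y$ is $W(Y)=\frac12D(Y,Y)$.
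\end{definition}
For Euclidean data, $W(Y)=|Y|\sum_{i\in Y}\|\x_i-\mu\|^2$, where $\mu$ is the mean of $Y$.

\begin{property}\label{prop:triangle}
We have $D(i_0,i_r)\le r\sum_{s=1}^rD(i_{s-1},i_s)$. Hence, for every $c\in[n]$,
\[
W(Y)\le 2|Y|D(Y,c),\qquad D(Y,Z)\le 2|Y|D(Z,c)+2|Z|D(Y,c).
\]
By averaging, every nonempty $Y$ contains a point $c$ with $|Y|D(Y,c)\le 2W(Y)$.
\end{property}

\begin{definition}
A nonzero function $\psi:[0,\infty)\to[0,\infty)$ is admissible if it is concave, $\psi(0)=0$, and $\psi(x)/\sqrt x$ is nondecreasing. We put $\cost(Y)=\psi(W(Y))$. The cost of a partition is the sum of the costs of its clusters.
\end{definition}
Replacing $\psi$ by its chord on $[0,\delta]$ preserves admissibility and changes no cost, so we assume $\psi$ is linear there. Let $\gamma(x)=\psi(x)/x$, with $\gamma(0)=\gamma(\delta)$. This function is nonincreasing.

\begin{property}\label{prop:psi}
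An admissible $\psi$ is nondecreasing and subadditive. For $h,x\ge0$ and $\theta\in[0,1]$,
\[
\psi(x)\le\psi(h+x)\le\psi(h)+\gamma(h)x,\qquad \psi(\theta^2x)\le\theta\psi(x).
\]
\end{property}

\begin{definition}
A star $S$ consists of a nonempty set $C_S\subseteq[n]$ and a center $c_S\in[n]$. Put
\[
m_S=|C_S|,\quad h_S=m_SD(C_S,c_S),\quad \gamma_S=\gamma(h_S),\quad \sigma_S=\gamma_Sm_S,\quad t_S=\gamma_SD(C_S,c_S).
\]
We call $\sigma_S$ the stiffness of $S$, and $\ell_S(i)=t_S+\sigma_SD(i,c_S)$ the price of $i$ at $S$.
\end{definition}
Note that $m_St_S=\sigma_SD(C_S,c_S)=\psi(h_S)$, so $\ell_S(C_S)=2\psi(h_S)$. Property~\ref{prop:triangle} gives a one-sided triangle inequality: for all points $i,j$ and stars $S,G$,
\begin{equation}\label{eq:hop}
\sigma_G\le\sigma_S\quad\Longrightarrow\quad \ell_G(i)\le3\big(\ell_S(i)+\ell_S(j)+\ell_G(j)\big).
\end{equation}

\subsection{Problem Setting}
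We wish to minimize $P(\w)=\frac1n\sum_i\phi_i(\w)$, where $\phi_i$ is the loss on example $\x_i\in\R^d$. Fix integers $1\le k\le b$, with $k\le n$. A \emph{design} $\D$ is a partition of $[n]$ into at most $k$ strata $C_j$, together with integers $b_j\ge1$ whose sum is at most $b$. It takes $b_j$ independent uniform draws from $C_j$, independently across strata, and gives each draw the weight $|C_j|/(nb_j)$.

For a field of vectors $\g_1,\dots,\g_n$, such as $\g_i=\nabla\phi_i(\w)$, the weighted sum is an unbiased estimate of their mean. Its variance is
\[
\frac1{n^2}\sum_j\frac1{b_j}\sum_{\{i,i'\}\subseteq C_j}\|\g_i-\g_{i'}\|^2 .
\]
Suppose, as in~\cite{zz}, that the gradient is $L$-Lipschitz in the example. Then the variance is at most $L^2V(\D)/n^2$, where
\begin{equation}\label{eq:V}
V(\D)=\sum_j\frac{W(C_j)}{b_j},
\end{equation}
and equality holds for $\g_i=L\x_i$. Our problem is to approximate $V^*=\min_\D V(\D)$. This is problem (2) of~\cite{zz}. Taking $\x_i=\g_i$ gives their problem (1), and also the design problem of survey sampling with replacement. Strata can be forced to contain a single label, as in~\cite{zz}, by adding a sufficiently large constant to $D(i,i')$ when the labels differ.

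Given at most $l$ strata and weights $\theta_j\ge0$ that sum to one, we use the allocation
\begin{equation}\label{eq:alloc}
b_j=\max\big\{1,\lceil(b-l+1)\theta_j\rceil\big\}.
\end{equation}
It is feasible, because $b_j\le(b-l+1)\theta_j+1$ with strict inequality when $\theta_j>0$.

The \emph{Neyman objective} of a partition $\C$ is $N(\C)=\sum_j\sqrt{W(C_j)}$, which is problem (4) of~\cite{zz}. The Cauchy--Schwarz inequality, and \eqref{eq:alloc} with $\theta_j\propto\sqrt{W(C_j)}$, show that the best allocation for $\C$ satisfies
\begin{equation}\label{eq:neyman}
\frac{N(\C)^2}{b}\le V\le\frac{N(\C)^2}{b-k+1}.
\end{equation}
Thus the problem passes from minimizing $\sum_jW(C_j)$ to minimizing $\sum_j\sqrt{W(C_j)}$ as $b$ grows from $k$ to $2k$.

\subsection{Algorithm}
We treat the two budgets differently. Each draw beyond the first in a stratum is charged a price $\nu>0$, so a stratum of scatter $x$ costs
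\[
\psi_\nu(x)=\min_{q\in\{1,2,\dots\}}\Big\{\frac xq+\nu(q-1)\Big\}.
\]
This function is concave and vanishes at zero. On $[\nu q(q-1),\nu q(q+1)]$ the minimizer is $q$, and there $x\psi_\nu'(x)=x/q\ge\psi_\nu(x)/2$. Hence $\psi_\nu$ is admissible.

The number of strata needs more care, since removing one stratum can multiply the cost by an unbounded factor. We first charge $\lambda>0$ for each stratum. Every point receives a budget $\alpha_i$, subject to
\begin{equation}\label{eq:dual}
\alpha(C_S)\le\lambda+\psi(h_S)\qquad\text{for every star }S.
\end{equation}
A star is \emph{tight} if equality holds. Algorithm~\ref{alg:cluster} raises the budgets and records some tight stars. It then visits these stars in reverse order and builds disjoint \emph{groups}. A \emph{live} group is named after a recorded star $G$, and consists of $C_G$ and a set $E_G$ of \emph{guests}. A \emph{sealed} group never changes again. A point is \emph{early} for $S$ if it was frozen no later than the step that recorded $S$.

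\begin{algorithm}[htb]
\caption{Clustering at price $\lambda$}\label{alg:cluster}
\begin{algorithmic}
\STATE \textbf{Ascent:} All points start active. Active points have $\alpha_i=\tau$, where the clock $\tau$ starts at $0$.
\STATE While an active point remains, perform the first applicable step:
\STATE (A1) If an active $i$ has $\sigma_SD(i,c_S)\le18\tau$ for a recorded $S$, freeze $i$ as a \emph{follower} of $S$.
\STATE (A2) If $S$ is tight and $C_S$ contains an active point, record $S$, set $\tau_S=\tau$, and freeze the active points of $C_S$ as the \emph{founders} of $S$.
\STATE (A3) Advance $\tau$ until (A1) or (A2) applies.
\STATE \textbf{Sweep:}
\FOR{each recorded star $S$, from last to first}
\STATE (S1) For each live group $G$, let $U$ be the points of $C_G$ that are early for $S$. If $\alpha(E_G)\ge2\alpha(U)$, remove $U$ from the group and seal it.
\STATE (S2) While some $2m_S$ followers of $S$ belong to no group, make them a sealed group. Then let $Z$ be the founders and followers of $S$ that still belong to no group.
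\STATE (S3) If $C_S$ meets no group, create the live group $S$ with $E_S=Z\setminus C_S$. Otherwise choose a group $G$ that meets $C_S$, and add $Z$ to $E_G$.
\ENDFOR
\STATE \textbf{Output:} the family $\A_\lambda$ of all groups.
\end{algorithmic}
\end{algorithm}

Bisection on $\lambda$ yields two partitions whose sizes lie on either side of the target. Algorithm~\ref{alg:design} combines them by the procedure of Lemma~\ref{lem:mix} and then allocates the draws.

\begin{algorithm}[htb]
\caption{Near-optimal design}\label{alg:design}
\begin{algorithmic}
\STATE If there are at most $k$ distinct points, give each its own stratum and one draw, and stop.
\FOR{$l=1,\dots,k$ and each power of two $v\in[\delta/b,\,2W([n])]$}
\STATE Set $\nu=v/(b-l+1)$ and $\psi=\psi_\nu$.
\STATE Bisect to find $0<\lambda_2-\lambda_1\le\psi(\delta)/n$ with $|\A_{\lambda_1}|>l\ge|\A_{\lambda_2}|$.
\STATE Combine $\A_{\lambda_1}$ and $\A_{\lambda_2}$ into at most $l$ strata by Lemma~\ref{lem:mix}.
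\STATE Allocate the draws by \eqref{eq:alloc}, with $\theta_j$ proportional to $\cost(C_j)$.
\ENDFOR
\STATE \textbf{Output:} the design with the smallest $V$.
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}
Fix an admissible $\psi$. The first lemma bounds costs by sums of prices.

\begin{lemma}\label{lem:price}
For every star $S$ and every $Z\subseteq[n]$,
\[
\cost(Z)\le2\max\{1,|Z|/m_S\}\,\ell_S(Z),\qquad \gamma_SD(C_S,Z)\le2\ell_S(Z).
\]
\end{lemma}
\begin{proof}
The second inequality follows from Property~\ref{prop:triangle}. For the first, assume $Z\neq\emptyset$, and put $\theta=|Z|/m_S$ and $x=m_SD(Z,c_S)$. Then $\cost(Z)\le2\psi(\theta x)$ and $\ell_S(Z)=\theta\psi(h_S)+\gamma_Sx$. If $\theta\le1$, Property~\ref{prop:psi} gives $\psi(\theta x)\le\theta\psi(x/\theta)\le\ell_S(Z)$. If $\theta>1$, it gives $\psi(\theta x)\le\psi(h_S)+\gamma_S\theta x\le\theta\ell_S(Z)$.
\end{proof}

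We next describe the outcome of the ascent.

\begin{lemma}\label{lem:ascent}
The ascent takes polynomially many operations, and its final budgets satisfy \eqref{eq:dual}. Every recorded star $S$ remains tight and has the following properties.
\begin{itemize}
\item[(a)] $m_S\tau_S\ge\lambda$. Each $j\in C_S$ has $\alpha_j\le\tau_S$, $t_S\le2\alpha_j$ and $\sigma_SD(j,c_S)\le2\alpha_j$.
\item[(b)] Each founder or follower $i$ of $S$ has $\alpha_i\ge\tau_S$, $\sigma_SD(i,c_S)\le18\alpha_i$ and $\ell_S(i)\le20\alpha_i$.
\item[(c)] If $G$ is recorded after $S$ and $C_G\cap C_S\ne\emptyset$, then $\sigma_G<\sigma_S$.
\end{itemize}
\end{lemma}
\begin{proof}
The clock advances only while no tight star contains an active point, so \eqref{eq:dual} is preserved. Singleton stars ensure that $\tau\le\lambda$. Once $S$ is recorded, all of $C_S$ is frozen at budgets at most $\tau_S$. Thus $S$ remains tight and $m_S\tau_S\ge\lambda$.

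The remaining claims in (a) are trivial if $h_S=0$. Otherwise put $R=D(C_S,c_S)$ and $h'=(m_S-1)(R-D(j,c_S))$. We have $\alpha(C_S\setminus\{j\})\le\lambda+\psi(h')$, also when $m_S=1$. Subtracting this from the tight constraint gives
\[
\alpha_j\ge\psi(h_S)-\psi(h')\ge\psi(h_S)\big(1-\sqrt{h'/h_S}\big)\ge\tfrac12\gamma_S(h_S-h').
\]
Since $R\ge D(j,c_S)$, the difference $h_S-h'=R+(m_S-1)D(j,c_S)$ is at least both $R$ and $m_SD(j,c_S)$. This proves (a). Part (b) follows from (a) and step (A1).

For (c), take $j\in C_G\cap C_S$ and a founder $i$ of $G$. If $\sigma_G\ge\sigma_S$, then (a) gives
\[
\sigma_SD(i,c_S)\le3\big(\sigma_GD(i,c_G)+\sigma_GD(j,c_G)+\sigma_SD(j,c_S)\big)\le18\tau_G.
\]
Step (A1) would then have frozen $i$ before $G$ was recorded, a contradiction.

It remains to find the next tight star efficiently. Suppose $(C,c)$ is tight and has $m$ points, of which $a\ge1$ are active. Let $s\ge0$ be a supergradient of $x\mapsto\psi(mx)$ at $D(C,c)$. Replace the active members by the $a$ active points nearest to $c$, and the frozen members by the $m-a$ frozen points with the largest values of $\alpha_i-sD(i,c)$. This does not decrease $\alpha(C)-sD(C,c)$, so by concavity the new star is also tight. For each $c$, only $O(n^2)$ orderings of the frozen points arise as $s$ varies. It therefore suffices to examine polynomially many stars, and the time at which each becomes tight solves a linear equation. There are at most $n$ freezing steps.
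\end{proof}

Using these properties, we show that the budgets pay the price $\lambda$ of every group in full, as well as a constant fraction of its cost.

\begin{lemma}\label{lem:sweep}
The output $\A_\lambda$ is a partition of $[n]$, and for every partition $\C$,
\[
\frac{\cost(\A_\lambda)}{1600}+\lambda|\A_\lambda|\le2\cost(\C)+\lambda|\C|.
\]
\end{lemma}
\begin{proof}
The set of early points shrinks as the sweep proceeds. When (S3) begins for $S$, no guest and no member of a sealed group is early for $S$, whereas all of $C_S$ is. So a group that meets $C_S$ is a live group $G$, and the intersection lies in $C_G$. The step is therefore well defined, and groups stay disjoint. After this step, all founders and followers of $S$ belong to groups. They are not early for any star visited afterwards, so they are never removed. Hence the output is a partition.

Applying \eqref{eq:dual} to each cluster of $\C$ with its best center gives $\alpha([n])\le\lambda|\C|+2\cost(\C)$. It now suffices to prove that every final group $X$ satisfies
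\begin{equation}\label{eq:group}
\cost(X)\le1600\,(\alpha(X)-\lambda).
\end{equation}
If $X$ was formed in (S2), then $\alpha(X)\ge2m_S\tau_S\ge2\lambda$. Lemmas~\ref{lem:price} and~\ref{lem:ascent}(b) give $\cost(X)\le80\alpha(X)$, which implies \eqref{eq:group}.

Otherwise $X=(C_G\setminus U)\cup E$, where $E$ is the final set of guests of a star $G$ and $\alpha(U)\le\alpha(E)/2$. Here $U=\emptyset$ if the group was never sealed. Since $G$ is tight,
\begin{equation}\label{eq:surplus}
\alpha(X)-\lambda\ge\psi(h_G)+\alpha(E)/2.
\end{equation}
Write $c=c_G$. We claim that every guest $i$ satisfies
\begin{equation}\label{eq:guest}
\sigma_GD(i,c)\le66\alpha_i.
\end{equation}
For the initial guests this follows from Lemma~\ref{lem:ascent}(b). Any other guest comes from a star $S$ recorded before $G$ that shares a point $j$ with $G$. Then $\alpha_j\le\tau_S\le\alpha_i$ and $\sigma_G<\sigma_S$. The path $i,c_S,j,c$ gives $\sigma_GD(i,c)\le3(18+2+2)\alpha_i$, as claimed.

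Let $Z$ be the last batch of guests added to $G$, let $S$ be the star that supplied it, and put $E_0=E\setminus Z$. If $S=G$, then $E_0=\emptyset$. Otherwise $G$ was not sealed in step (S1) for $S$. In both cases,
\[
\alpha(E_0)\le2m_G\tau_S,\qquad t_G\le2\tau_S,
\]
where the second bound uses Lemma~\ref{lem:ascent}(a) at a point of $C_G\cap C_S$. Every guest has budget at least $\tau_S>0$, so $|E_0|\le2m_G$. With \eqref{eq:guest}, the set $Y=C_G\cup E_0$ therefore satisfies
\[
|Y|\le3m_G,\qquad \gamma_GD(Y,c)=t_G+\frac{\sigma_GD(E_0,c)}{m_G}\le134\tau_S.
\]

The batch $Z$ may be much larger than $Y$, so we bound its internal cost using its own star. Step (S2) ensures $|Z|\le3m_S$, and hence $\cost(Z)\le120\alpha(Z)$. Property~\ref{prop:triangle} gives
\[
W(Y\cup Z)\le W(Z)+2|Y|D(Y\cup Z,c)+2|Z|D(Y,c).
\]
Since $X\subseteq Y\cup Z$ and $|Z|\tau_S\le\alpha(Z)$, Property~\ref{prop:psi} now yields
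\begin{align*}
\cost(X)&\le120\alpha(Z)+\psi(h_G)+6\big(\psi(h_G)+66\alpha(E)\big)+268\alpha(Z)\\
&\le7\psi(h_G)+784\alpha(E).
\end{align*}
Together with \eqref{eq:surplus}, this proves \eqref{eq:group}.
\end{proof}

To combine two partitions we need a fact about forests. We write $\partial\K$ for the set of neighbors of a vertex set $\K$.

\begin{lemma}\label{lem:forest}
Let a forest have bipartition $(\A,\B)$ with $|\A|-|\B|=u>0$. In polynomial time one can find at least $u/2$ disjoint sets $\K\subseteq\A$, each satisfying $|\partial\K|\le|\K|-1$.
\end{lemma}
\begin{proof}
Root each tree and work from the leaves upward. A vertex may \emph{offer} a subset of $\A$ from its subtree, according to these rules.
\begin{itemize}
\item A vertex of $\A$ offers a set exactly when all its children do. The set consists of the vertex and its children's sets. If the vertex is a root, we output this set.
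\item A vertex of $\B$ pairs up the sets offered by its children, and we output the union of each pair. If one set is left over, the vertex offers it.
\end{itemize}
By induction, a set $\K$ offered by $f\in\A$ has at most $|\K|-1$ neighbors other than the parent of $f$, and a set offered by $g\in\B$ satisfies $|\partial\K\cup\{g\}|\le|\K|$. Each output therefore has $|\partial\K|\le|\K|-1$. The outputs are disjoint, because each offered set is used at most once.

Let $o$ be the number of outputs. Every non-offering vertex of $\A$ has a non-offering child in $\B$, and these children are distinct. Every offering vertex of $\A$ is a root, belongs to an output pair, or supplies the offer of its parent. Thus $|\A|\le|\B|+2o$.
\end{proof}

\begin{lemma}\label{lem:mix}
Let $\A,\B$ be partitions with costs $A,B$, and let $r$ be an integer with $1\le r\le u=|\A|-|\B|$. In polynomial time one can find a partition with at most $|\A|-r$ clusters and cost at most $1808\,(A+\frac ruB)$.
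\end{lemma}
\begin{proof}
If $r>u/2$, return $\B$. Assume from now on that $r\le u/2$.

\emph{Building a forest.} Regard each cluster $f$ in the disjoint union of $\A$ and $\B$ as a star with its best center. Order the clusters by increasing stiffness, breaking ties arbitrarily. Each point $i$ lies in two clusters. The later one \emph{owns} $i$, and we call the earlier one $g(i)$. Let $a_i$ be the sum of the prices of $i$ at these two clusters, so that $a([n])\le4(A+B)$. Let $O_f$ be the set of points owned by $f$.

For every nonempty $O_f$, choose $j_f\in O_f$ uniformly and independently, and make $g(j_f)$ the parent of $f$. Parents precede their children, so this defines a forest with bipartition $(\A,\B)$. Let $X_g$ be the union of the sets $O_f$ over the children $f$ of $g$, and define
\[
Q_g=2\ell_g(X_g)+\gamma_g\sum_{\{f,f'\}}D(O_f,O_{f'}),
\]
where the sum is over pairs of distinct children of $g$.

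For $j\in O_f$, put $y_j=\ell_{g(j)}(O_f)/|O_f|$. By \eqref{eq:hop}, $y_j\le3a_j+3a(O_f)/|O_f|$, and so $y([n])\le24(A+B)$. We have $\E\sum_g\ell_g(X_g)=y([n])$. Moreover, if $j\in O_f$ and $j'\in O_{f'}$ have $g(j)=g(j')=g$ and $f\ne f'$, Property~\ref{prop:triangle} gives
\[
\gamma_gD(O_f,O_{f'})\le\frac{2|O_f||O_{f'}|}{m_g}(y_j+y_{j'}).
\]
Both points are chosen with probability $1/(|O_f||O_{f'}|)$, and each $j$ has fewer than $m_g$ such partners $j'$. Hence $\E\sum_gQ_g\le4y([n])$. Each term depends on at most two random choices, so the method of conditional expectations finds choices with
\[
\sum_gQ_g\le96(A+B).
\]

\emph{Pricing the moves.} Let $\hat g=g\cup X_g$, again a star with its best center. We have
\[
W(\hat g)\le\sum_fW(O_f)+2h_g+D(g,X_g)+\sum_{\{f,f'\}}D(O_f,O_{f'}),
\]
with both sums over children of $g$. Property~\ref{prop:psi} and Lemma~\ref{lem:price} give $\cost(\hat g)\le\sum_f\cost(O_f)+2\psi(h_g)+Q_g$. Summing over $g$ shows that $\sum_g\cost(\hat g)\le101(A+B)$. Define
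\[
\pi_i=\sum_{g:\,i\in\hat g}2\ell_{\hat g}(i)+\sum_{g:\,i\in X_g}2\ell_g(i).
\]
Since $\ell_{\hat g}(\hat g)\le4\cost(\hat g)$, we obtain $\pi([n])\le(808+96)(A+B)=904(A+B)$.

\emph{Removing clusters.} Among the sets given by Lemma~\ref{lem:forest}, take the $r$ whose points have the smallest total $\pi$, and let $\K$ be their union. Then $|\partial\K|\le|\K|-r$, and the points in clusters of $\K$ have total $\pi$ at most $(2r/u)\pi([n])$. Keep the vertices $(\A\setminus\K)\cup\partial\K$. There are at most $|\A|-r$ of them, and they include an endpoint of every edge.

Points in clusters of $\A\setminus\K$ stay where they are. For any other point, its owner or its owner's parent is kept, and we send the point there. Thus a kept vertex $g$ receives a set $Z_g\subseteq\hat g$, and $\cost(Z_g)\le2\ell_{\hat g}(Z_g)$ by Lemma~\ref{lem:price}. If $g\in\B$, its new cluster is $Z_g$. If $g\in\A$, then $Z_g\subseteq X_g$, and its new cluster has
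\[
\cost(g\cup Z_g)\le\cost(Z_g)+\psi\big(2h_g+D(g,Z_g)\big)\le2\ell_{\hat g}(Z_g)+4\cost(g)+2\ell_g(Z_g).
\]
The total cost is at most $4A+1808\frac ru(A+B)$. As $r/u\le1/2$, the claim follows.
\end{proof}

These lemmas solve the clustering problem for every admissible cost.

\begin{thm}\label{thm:cluster}
Let $\rho_0=1.5\cdot10^7$. For every admissible $\psi$ and every $k$, a partition into at most $k$ clusters with cost at most $\rho_0$ times the minimum can be found deterministically. The number of arithmetic operations and evaluations of $\psi$ is polynomial in $n$ and $\log(W([n])/\delta)$.
\end{thm}
\begin{proof}
Let $\mathrm{OPT}$ be the minimum. We may assume there are more than $k$ distinct points, so $\mathrm{OPT}\ge\psi(\delta)$. For $\lambda=\psi(\delta)/(3200n)$, Lemma~\ref{lem:sweep} with the partition into singletons gives $\cost(\A_\lambda)<\psi(\delta)$, and hence $|\A_\lambda|>k$. For $\lambda=3\cost([n])$, the same lemma with a single cluster gives $|\A_\lambda|=1$.

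Bisection, which needs no monotonicity, now finds $0<\lambda_2-\lambda_1\le\psi(\delta)/n$ with $|\A_{\lambda_1}|=k+r$ and $|\A_{\lambda_2}|=k-r'$, where $r\ge1$ and $r'\ge0$. By Lemma~\ref{lem:sweep}, their costs $A$ and $B$ satisfy
\[
\frac A{1600}\le2\,\mathrm{OPT}-\lambda_1r,\qquad
\frac B{1600}\le2\,\mathrm{OPT}+\lambda_2r'\le3\,\mathrm{OPT}+\lambda_1r'.
\]
With $u=r+r'$, it follows that $A+\frac ruB\le8000\,\mathrm{OPT}$. Apply Lemma~\ref{lem:mix}.
\end{proof}

We can now prove the main result.

\begin{thm}\label{thm:design}
Let $\rho=8\rho_0^2$. For every dataset and all $k\le b$, Algorithm~\ref{alg:design} runs in deterministic polynomial time and returns a design with at most $k$ strata, at most $b$ draws, and $V\le\rho V^*$.
\end{thm}
\begin{proof}
If the algorithm does not stop at once, then $\delta/b\le V^*\le W([n])$. Consider the iteration in which $l$ is the number of strata of an optimal design and $V^*\le v\le2V^*$. By the definition of $\psi_\nu$, the optimal strata have cost at most $V^*+\nu(b-l)\le2v$. Theorem~\ref{thm:cluster} therefore produces strata whose costs $\psi_j$ have sum $\Psi\le2\rho_0v$.

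For $q\ge2$ we have $x/q+\nu(q-1)\ge\sqrt{\nu x}$. Thus each stratum satisfies $W(C_j)=\psi_j$ or $0<W(C_j)\le\psi_j^2/\nu$. In the first case $W(C_j)/b_j\le\psi_j$. In the second, \eqref{eq:alloc} gives
\[
\frac{W(C_j)}{b_j}\le\frac{\psi_j^2}{\nu}\cdot\frac{\Psi}{(b-l+1)\psi_j}=\frac{\Psi}{v}\,\psi_j\le2\rho_0\psi_j.
\]
Summing gives $V\le2\rho_0\Psi\le8\rho_0^2V^*$.

For rational input, $\psi_\nu$ is rational and computable in polynomial time. Each of the at most $n$ freezing steps of an ascent adds polynomially many bits to a common denominator of the budgets. Hence the bit complexity is polynomial as well.
\end{proof}

A constant factor is the best possible kind of guarantee. Splitting each stratum uniformly at random into $b_j$ parts gives expected total scatter $\sum_jW(C_j)/b_j$. So for $b=k$, the value $V^*$ equals the min-sum optimum, which is NP-hard to approximate within a factor better than $1.056$~\cite[Theorem 1.3]{karthik}.

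The result transfers directly to SGD. Let $P$ be $H$-strongly convex and $\beta$-smooth, and take $\w_1=0$ and step sizes $\eta_t=1/(\beta-H+Ht)$. Theorem 1 of~\cite{zz} bounds the average expected error over $T$ steps by $\frac1T\big[\frac\beta2\|\w^*\|^2+\sum_t\eta_t\E V_t\big]$, where $V_t$ is the variance at step $t$. With our design this gives
\[
\frac1T\sum_{t=1}^T\E P(\w_{t+1})-P(\w^*)\le\frac{\beta\|\w^*\|^2}{2T}+\rho\,\frac{L^2V^*}{n^2}\cdot\frac{1+\ln T}{HT}.
\]

For SGD the design should also be cheap to compute. This is possible when $b\ge2k$, because the Neyman objective has no overload problem. Below, $\Gamma$ is the ratio of the largest to the smallest positive distance, and we count elementary operations on real numbers.

\begin{thm}\label{thm:fast}
For data in $\R^d$, a randomized algorithm uses $O(ndk)+\mathrm{poly}(k,\log(n\Gamma))$ operations and, with probability at least $1/2$, returns at most $k$ strata whose Neyman objective is $O(1)$ times the minimum $N^*$. With allocation \eqref{eq:alloc}, the same strata give $V=O\big(\frac{b}{b-k+1}\big)V^*$ for every $b\ge k$.
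\end{thm}
\begin{proof}
The second claim follows from the first by \eqref{eq:neyman}.

\emph{Compressing the data.} Choose $2k$ centers among the data, the first uniformly and each later one with probability proportional to its distance from those already chosen. Stop early if all distances vanish. Let $\z_i$ be the center nearest to $\x_i$. This takes $O(ndk)$ operations. Wei~\cite{wei} proved that $\E\sum_i\|\x_i-\z_i\|$ is $O(1)$ times the optimal $k$-median cost, and that cost is at most $N^*$ by Cauchy--Schwarz.

If at most $k$ centers were chosen, they define a partition of cost zero. Otherwise two centers share an optimal stratum, so the least distance $\delta_0>0$ between centers is at most $N^*$. By Markov's inequality, $\Delta=\delta_0+\sum_i\|\x_i-\z_i\|$ is $O(N^*)$ with probability at least $1/2$.

Round $\|\x_i-\z_i\|$ up to a number $r_i\in\{2^s\Delta/n:s=0,1,\dots\}$. For a center $\z$, put $d'(i,\z)=r_i+\|\z_i-\z\|$. This is the path metric obtained by attaching $i$ to $\z_i$, and $d'(i,\z)\ge\|\x_i-\z\|$. A \emph{facility} $f=(\z,t)$ is a center together with a power of two $t\in[\Delta/(2n),\max d']$. Its prices are
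\[
\ell_f(i)=t+d'(i,\z)^2/t,
\]
and they satisfy \eqref{eq:hop} with stiffness $1/t$. For a set $\A$ of facilities let $F(\A)=\sum_i\min_{f\in\A}\ell_f(i)$, and let $F^*$ be the minimum over $|\A|\le k$. Since $\ell_f(C)\ge2\sqrt{W(C)}$ for all $C$, assigning each point to its cheapest facility gives a partition with $N\le F(\A)/2$.

Conversely, let $C$ be an optimal stratum with mean $\mu$. Let $\z$ be the center nearest to $\mu$, and put $\zeta=\|\mu-\z\|$. The triangle inequality gives
\[
d'(i,\z)\le4\|\x_i-\mu\|+4\zeta+\Delta/n,\qquad |C|\zeta\le\sqrt{W(C)}+\sum_{i\in C}\|\x_i-\z_i\|.
\]
Choose $t$ within a factor two of the root mean square of $d'(i,\z)$ over $C$. Then $\ell_f(C)\le3\big(|C|\sum_{i\in C}d'(i,\z)^2\big)^{1/2}$. Applying Minkowski's inequality and summing over strata gives $F^*\le24N^*+15\Delta$. It remains to approximate $F^*$.

\emph{Choosing facilities.} Run the ascent of~\cite{jv}, in which budgets rise together from zero. A facility $f$ becomes paid when $\sum_i(\alpha_i-\ell_f(i))_+=\lambda$. A point $i$ stops when $\alpha_i\ge\ell_f(i)$ for a paid facility $f$, its witness. Every positive contributor $j$ to that witness has $\alpha_j\le\alpha_i$.

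Scan the paid facilities in order of decreasing $t$, and keep each one unless it shares a positive contributor with one already kept. Let $\A$ be the kept set. A point contributes to at most one kept facility, and then its budget equals its contribution plus its price. Every other point has a kept facility of price at most $9\alpha_i$: either its witness, or by \eqref{eq:hop} the facility that excluded its witness. Therefore, for every set $\C$ of facilities,
\[
F(\A)/9+\lambda|\A|\le\alpha([n])\le F(\C)+\lambda|\C|.
\]
If $\lambda=\Delta/k$ gives $|\A|\le k$, then $F(\A)\le9(F^*+\Delta)$ and we are done. Otherwise bisect as in Theorem~\ref{thm:cluster}, to precision $\Delta/k$. This gives sets $\A,\B$ of sizes $k+r$ and $k+r-u\le k$, whose values satisfy $A+\frac ruB\le9(2F^*+\Delta)$. If $r>u/2$, return $\B$.

Otherwise let $a_i$ be the sum of the prices of $i$ at its cheapest facilities in $\A$ and in $\B$. Build the forest of Lemma~\ref{lem:mix}, now choosing $j_f\in O_f$ to minimize $a_j$. By \eqref{eq:hop}, the price of $i$ at its owner or its owner's parent is at most $6a_i$. Remove the $r$ sets from Lemma~\ref{lem:forest} whose points have the smallest total $a$, and add their neighbors. This leaves at most $k$ facilities, of value at most $A+12\frac ru(A+B)=O(F^*+\Delta)$.

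Points with the same pair $(\z_i,r_i)$ have the same prices and can be processed as one weighted point. There are $O(k\log n)$ such pairs and $O(k\log(n\Gamma))$ facilities, which gives the running time.
\end{proof}

The Lipschitz assumption can be pessimistic when more is known about the gradients. Suppose instead that we are given fields $\g^1,\dots,\g^q$, and want low variance for every field $\sum_s\theta_s\g^s$ with $\|\theta\|\le1$. Under a design $\D$ this variance is $\theta^\top M(\D)\theta$ for a positive semidefinite matrix $M(\D)$. A \emph{sampler} chooses a design at random for each minibatch. Since every design is unbiased, its worst-case variance is $\lambda_{\max}(\E M(\D))$. Let $\Lambda^*$ be the minimum over all samplers, which include all single designs.

\begin{thm}\label{thm:minimax}
In deterministic polynomial time one can find $O(q^2\log2q)$ designs whose uniform mixture has worst-case variance at most $7\rho\Lambda^*$.
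\end{thm}
\begin{proof}
For $Y\succeq0$, the quantity $n^2\tr(YM(\D))$ is the objective \eqref{eq:V} for the squared Euclidean distances $\sum_{s,s'}Y_{ss'}\langle\g_i^s-\g_j^s,\g_i^{s'}-\g_j^{s'}\rangle$. Some design in the support of an optimal sampler has $\tr(YM)\le\Lambda^*\tr Y$. Theorem~\ref{thm:design} thus finds a design $\D_Y$ with $\tr(YM(\D_Y))\le\rho\Lambda^*\tr Y$.

Let $v=\tr M(\D_I)$, so $\Lambda^*\le v\le\rho q\Lambda^*$. If $v=0$, return $\D_I$. Otherwise put $\eta=1/(3\rho qv)$. In round $t$, let $X_t$ be $\exp(\eta\sum_{s<t}M_s)$ normalized to trace one. Compute a rational $Y_t$ with $X_t+I/q\preceq Y_t\preceq X_t+2I/q$, and set $M_t=M(\D_{Y_t})$. Then
\[
\tr(X_tM_t)+\tr(M_t)/q\le3\rho\Lambda^*.
\]
In particular $\eta M_t\preceq I$, so $\exp(\eta M_t)\preceq I+2\eta M_t$. By the Golden--Thompson inequality, each round multiplies $\tr\exp(\eta\sum_sM_s)$ by at most $1+6\eta\rho\Lambda^*$. After $T=\lceil3\rho q^2\ln2q\rceil$ rounds,
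\[
\lambda_{\max}\Big(\frac1T\sum_{t=1}^TM_t\Big)\le6\rho\Lambda^*+\frac{\ln q}{\eta T}\le7\rho\Lambda^*.\qedhere
\]
\end{proof}

If the fields are placed in orthogonal subspaces, the theorem controls the largest of $q$ separate variances, such as those of $q$ survey variables or $q$ gradient snapshots. For least squares, the gradients on a ball $\|\w\|\le R$ have the above form with $\theta=(1,\w/R)$. Their largest variance lies between $\lambda_{\max}$ and $2\lambda_{\max}$. One sampler is therefore within a factor $14\rho$ of the minimax variance over the entire ball.

\section{Examples}
\label{sec:examples}
We ran no experiments. Instead, this section gives two explicit datasets on which exact solutions of other clustering problems are poor strata.

\subsection{Comparison with $k$-Means}
Place $n-2$ points at $0$, one at $1$ and one at $3$, and let $k=2$. Isolating the point $3$ has $k$-means and $k$-median cost at most $1$, and every other partition has cost at least $2$. Both objectives therefore isolate it, which gives $V\ge(n-2)/(b-1)$. Grouping $1$ with $3$ gives $V=4/(b-1)$. The loss is a factor of at least $(n-2)/4$ for every $b\ge2$.

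\subsection{Comparison of the Min-Sum and Neyman Objectives}
Take $q\ge3$ sites at mutual distance $1/q$. Each site has $q^6$ coincident points, and one satellite at distance $q^{-3}$ in a new orthogonal direction. Add two remote points at distance $s$ from each other and more than $q$ from the rest, and let $k=q+2$.

Let $\C_1$ join each satellite to its site and separate the remote points. Its nonzero scatters are $q$ ones. Let $\C_2$ consist of the $q$ sites, the set of satellites, and the remote pair. Its nonzero scatters are $s^2$ and a number at most $1$.

Consider any partition into at most $k$ clusters whose scatters are all at most $q^2$. Each site has a cluster containing at least $q^6/k$ of its points. Since $q^4/k>q^2$, that cluster contains no point or satellite of another site. The remote points cannot join any other points. So the partition either equals $\C_1$, or has at least $q+1$ clusters including the remote pair.

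If $s^2=2q$, the min-sum optimum is therefore $\C_1$. For $b\ge2k$, \eqref{eq:neyman} shows that it has $V\ge q^2/b$, while $\C_2$ achieves $V\le10q/b$. If instead $s=q/2$, then $N(\C_2)<N(\C_1)=q$, so the Neyman optimum contains the remote pair. For $b=k$ this pair receives at most two draws, giving $V\ge q^2/8$, while $\C_1$ achieves $V=q$. Each of the two objectives can thus lose a factor $\Omega(k)$ at the minibatch sizes suited to the other.

\section{Conclusion}
\label{sec:conclusion}
We have shown that the minimum-variance stratified design can be approximated within an absolute constant in polynomial time, in any dimension and for any numbers of strata and draws. The guarantee extends to families of gradient fields, and for $b\ge2k$ the leading cost is linear in the size of the data. The constants are large ($\rho\approx2\cdot10^{15}$) and were not optimized, so the results settle the existence of a constant factor and make no claim about practical performance. Obtaining a small constant remains open. So does sampling without replacement, where a stratum that is sampled in full contributes no variance.

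\end{document}
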